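# When Are Fixed Plans Enough? A Sharp Logarithmic Bound for Reuse and Bridging with Axis-Aligned Mechanism Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Completed experiments are informative about a new setting when the treatment effect varies smoothly with a study's moderators. Often the moderators are known only to lie in a set. The statistical model is then nonconvex, and the classical case for weighted averages and one-shot designs no longer applies. We determine how much worst-case precision these methods can lose.

Suppose that the effect surface on $p$ moderators has a bounded Lipschitz gradient, the sets are axis-aligned boxes or ellipsoids, noise is Gaussian with known variance, and the budget for new experiments is divisible. One convex program, solved before any outcome is seen, gives an allocation, a weighted average, and an error bound. No sequential design with any estimator improves this bound in the worst case by more than a factor $O(\log(ep))$, even when it is told that the effect increases in every moderator. The logarithm is necessary. Without axis alignment, the loss is unbounded already for $p=3$. The proof rests on a theorem about smooth functions: every bounded Lipschitz vector field on the unit ball lies coordinatewise below a Lipschitz gradient whose bounds are larger by only $O(\log(ep))$.

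## 1 Introduction

An archive of experiments rarely describes its settings exactly. One report gives take-up to the nearest ten percent, another omits baseline access, and a third gives a range for the follow-up time. An analyst must still decide whether the archive determines a target effect to a given tolerance, and which experiments to add if it does not.

Consider an agency that can commission trials at several partner sites, each with a different poorly measured moderator. It could fix all sample sizes and weights now. It could also learn which moderators matter, and then spend its budget where the unmeasured ones are harmless. The second strategy is harder to run and to certify, so the agency needs to know what it can gain.

Anonymous (2026) formalizes reuse through mechanism sets and a smooth effect surface, with a rule that releases an estimate, refuses, or proposes bridge experiments. That paper proves its rule valid. Its minimax result concerns studies at one known location, and its design guarantee concerns a nonadaptive log-determinant surrogate in a linear model. It leaves open a matching theory for general archives and the treatment of adaptive acquisition. A refusal therefore does not show that a better analyst would also have to refuse.

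We compare a fixed plan with all sequential policies. Throughout, the surface has a bounded Lipschitz gradient, noise is Gaussian, the budget is divisible, and precision is measured in the worst case. Our contributions are:

(i) **A logarithmic bound on the value of outcomes.** For axis-aligned boxes and ellipsoids, an outcome-blind convex program gives the best attainable tolerance within a factor $C\log(ep)$. The constant is independent of the number, positions, sizes, and aspect ratios of the sets.

(ii) **A matching separation.** For some boxes, reading the archive before choosing one bridge beats every outcome-blind design by a factor $c\log p$. Nonlinear estimators can beat all weighted averages by the same factor.

(iii) **A boundary.** With $M$ oblique segments in dimension three, outcome-blind designs can need $cM$ times the budget.

(iv) **A monotone domination theorem.** A bounded Lipschitz field on the unit ball is dominated by the gradient of a smooth increasing function at logarithmic cost in the dimension.

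Section 2 reviews related work. Sections 3–4 give the model and the rule, Section 5 states the results, and Section 6 discusses their scope. Appendix A contains all proofs.

## 2 Literature Review

Three lines of work are closest. The first concerns convex parameter sets. There, affine estimators of a linear functional are nearly minimax (Donoho, 1994; Armstrong & Kolesár, 2018), and adaptive choice of exact observations does not help if the set is also symmetric (Bakhvalov, 1971). Our duality step is of this type, and our allocation follows Elfving (1952). Here the surface and its evaluation points are both unknown, and Theorems 5.4–5.5 show that the classical conclusions can fail.

The second concerns uncertain regressors. Manski & Tamer (2002) study interval-valued regressors under monotonicity, and Fankhauser & Peled (2026) study sharp identification with interval-observed or missing covariates. Bekri et al. (2023) construct linear estimates and risk bounds for uncertain observation matrices. We compare a linear estimate with every estimator and design in a nonparametric model.

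The third concerns experiments chosen to complement existing evidence. Epanomeritakis & Viviano (2025) allow biases in a convex set, and Maringgele & Etesami (2026) choose experiments to narrow causal bounds in a graphical model.

The proofs borrow several tools. The three-point description of functions with Lipschitz gradient is due to Le Gruyer (2009), and its dual by three-point plans to Bołbotowski & Bouchitté (2024). The convex-envelope extension is from Azagra et al. (2018). We use forward and backward martingales as in Lyons & Zheng (1988) and Naor et al. (2006), and dyadic summation as in Young (1936). Our sharpness example builds on the logarithmic growth of triangular truncation (Kwapień & Pełczyński, 1970).

## 3 Decision Problem

The norm $\|\cdot\|$ is Euclidean. For vectors, inequalities, $|x|$, $x_\pm$, squares, and square roots are coordinatewise. The letters $c,C$ denote positive universal constants, and $\Lambda=\log(ep)$. Fix $\zeta\in(0,0.05]$ and put $z_\zeta=\sqrt{2\log(2/\zeta)}$.

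### 3.1 Experiments, worlds, and policies

There is a finite archive $\mathcal A$ and a disjoint finite menu $\mathcal B$ of bridge candidates. Let $I=\mathcal A\cup\mathcal B\ne\varnothing$ and $I_\star=I\cup\{\star\}$, where $\star$ is the target. The menu may be empty. It may also contain $\star$, which permits direct experimentation.

A *world* consists of a surface $\mu$, mechanisms $m_i\in U_i$ for $i\in I_\star$, and nuisance biases $|b_i|\le\beta_i$ for $i\in I$. The sets $U_i$ and bounds $\beta_i$ are known. The effects are $\tau_i=\mu(m_i)$.

A *policy* reads the archive, runs trials sequentially, stops almost surely, and either releases an estimate $\widehat\theta$ or refuses. It may randomize. It is *$\delta$-valid* if, in every world,
$$\mathbb P\{\text{release and }|\widehat\theta-\tau_\star|>\delta\}\le\zeta .$$
It *fails* if in some world it refuses with probability at least $2/3$. It is *blind* if its spending on each candidate is chosen without using any outcome. A blind policy may still use any estimator and release rule.

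### 3.2 Assumptions and their scope

**Assumption 3.1 (Smooth surface).** *The domain $\mathcal M\subseteq\mathbb R^p$ is convex with nonempty interior. The admissible surfaces are those with $\|\nabla\mu\|\le L$ and $H$-Lipschitz gradient, for known $0<L,H<\infty$.*

**Assumption 3.2 (Axis-aligned sets).** *Each $U_i\subseteq\mathcal M$ equals $c_i+\operatorname{diag}(a_i)Q_i$, where $a_i\ge0$ and $Q_i$ is either $[-1,1]^p$ or the Euclidean unit ball.*

**Assumption 3.3 (Noise and cost).** *Archive study $i$ reports $\widehat\tau_i\sim\mathsf N(\tau_i+b_i,s_i^2)$ with $s_i\ge0$. Spending any $n>0$ on candidate $i$ returns a draw from $\mathsf N(\tau_i+b_i,s_i^2/n)$ with $s_i>0$. The $s_i$ are known, and all noises are independent.*

Boxes cover exact, rounded, and missing moderators with known ranges. Unequal costs per participant are absorbed into $s_i$. We write
$$h_i(g)=\max_{m\in U_i}\langle g,m-c_i\rangle,\qquad r_i=\max_{m\in U_i}\|m-c_i\|,\qquad e_i=\min\{Hr_i^2/2,\;Lr_i\}.$$
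Under Assumption 3.2, $h_i(g)$ depends only on $|g|$ and is nondecreasing in it.

## 4 Outcome-Blind Transport, Refusal, and Bridging

### 4.1 A convex radius

The slope of the surface has two roles. It transports effects between studies, and it determines the damage done by an uncertain mechanism. We give these roles separate variables.

Put $d_{ik}=\|c_i-c_k\|$. Let $\mathcal K$ be the set of $\tau\in\mathbb R^{I_\star}$ for which there are $t_i\in\mathbb R$, $g_i\in\mathbb R^p$, and $\phi_i\in\mathbb R_+^p$ satisfying, for all $i,k\in I_\star$,
$$
\begin{gathered}
|t_k-t_i|\le Ld_{ik},\qquad |t_k-t_i-\langle g_i,c_k-c_i\rangle|\le Hd_{ik}^2/2,\\
\|g_i\|,\ \|\phi_i\|\le L,\qquad \|g_i-g_k\|,\ \|\phi_i-\phi_k\|\le Hd_{ik},\\
|\tau_i-t_i|\le h_i(\phi_i)+e_i .
\end{gathered}\tag{4.1}
$$
These constraints are convex in $(\tau,t,g,\phi^2)$. For a budget $B>0$ and signed weights $w\in\mathbb R^I$ summing to one, define
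$$
R(w)=\max_{\tau\in\mathcal K}\Big(\tau_\star-\sum_iw_i\tau_i\Big)+\sum_i|w_i|\beta_i
+z_\zeta\Big\{\sum_{i\in\mathcal A}w_i^2s_i^2+\frac1B\Big(\sum_{i\in\mathcal B}|w_i|s_i\Big)^2\Big\}^{1/2},\tag{4.2}
$$
and let $R_B=\inf_wR(w)$.

### 4.2 Bridging and refusal

**Algorithm 1** Outcome-blind reuse and bridging at tolerance $\delta$

1. Minimize the convex function $R(w)$.
2. If no weights have $R(w)\le\delta$, **return** REFUSE.
3. Otherwise divide $B$ among the candidates with $w_i\ne0$, in proportion to $|w_i|s_i$.
4. Run these trials once and **return** $\widehat\theta=\sum_iw_i\widehat\tau_i$ with radius $R(w)$.

After refusal, one can report a region. Given intervals for the archive effects, let $\Theta$ be the set of target effects in worlds consistent with them. Let $\overline\Theta$ be the corresponding range of $\tau_\star$ over $\mathcal K$.

## 5 Main Results

Theorem 5.1 shows that Algorithm 1 refuses only when every policy must fail at a logarithmically smaller tolerance. Theorems 5.4–5.5 show that both the logarithm and the alignment are needed. Theorem 5.6 supplies the geometry.

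### 5.1 A logarithmic bound against all sequential policies

**Theorem 5.1 (Fixed plans are nearly optimal).** *Under Assumptions 3.1–3.3:*

*(a) For any weights summing to one, Steps 3–4 spend at most $B$ and satisfy $\mathbb P\{|\widehat\theta-\tau_\star|>R(w)\}\le\zeta$ in every world. The number $R_B$ is the value of a second-order cone program of size $O(p|I_\star|^2)$.*

*(b) If $0\le\delta<R_B/(C\Lambda)$, there is one world in which every $\delta$-valid policy whose expected spending there is at most $\Lambda^2B$ refuses with probability at least $2/3$. This remains true if validity is required only for surfaces that are nondecreasing in every coordinate.*

Nonlinear estimation, selection after seeing outcomes, sequential acquisition, and known monotonicity therefore gain at most one factor $C\Lambda$ in total. When the sets have few shapes, the dimension can be removed.

**Corollary 5.2 (A dimension-free form).** *Under the same assumptions, suppose a unit vector $g_0$ and a number $\chi\ge1$ satisfy $h_i(g_0)\ge r_i/\chi$ for all $i\in I_\star$. Then the first sentence of Theorem 5.1(b) holds with $\log(e\chi)$ in place of $\Lambda$. If the sets have $J$ shapes up to translation and dilation, one can take $\chi=\sqrt J$.*

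### 5.2 Refusal regions

**Corollary 5.3 (A convex outer region).** *Under Assumptions 3.1–3.2, $\Theta\subseteq\overline\Theta$, and the endpoints of $\overline\Theta$ are values of second-order cone programs. Fix the lengths of the archive intervals. The supremum of $\operatorname{diam}\overline\Theta$ over their positions is at most $C\Lambda$ times the supremum of $\operatorname{diam}\Theta$.*

### 5.3 The logarithm is necessary

**Theorem 5.4 (Matching separations).** *For every sufficiently large $p$, there are problems satisfying Assumptions 3.1–3.3, whose sets are points or axis-parallel segments, and numbers $B,\delta>0$ with the following properties.*

*(a) In one problem, a $\delta$-valid policy reads the archive, runs one trial of cost $B$, and always releases. Every blind $(c\delta\log p)$-valid policy with expected spending at most $p^{1/3}B$ fails.*

*(b) In another, the archive is noiseless and the menu is empty. Some estimator always has error at most $\delta$, while every affine estimator has worst-case error at least $c\delta\log p$.*

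Thus no other blind design, and no other choice of fixed weights, can remove the logarithm.

### 5.4 The boundary: oblique sets

**Theorem 5.5 (Unbounded gains without alignment).** *For every sufficiently large $M$, there is a problem with $p=3$ that satisfies Assumptions 3.1 and 3.3 and has $M$ candidates whose sets are segments, such that for some $B,\delta>0$:*

- *a $\delta$-valid policy spends $B$ and always releases;*
- *every blind $\delta$-valid policy with expected spending at most $cMB$ fails;*
- *every blind $(cM^{1/3}\delta)$-valid policy with expected spending at most $B$ fails.*

*In a noiseless version, affine estimators lose a factor $cM$.*

### 5.5 Monotone domination

Let $\mathbb D$ be the closed unit ball. For $f:\mathbb R^p\to\mathbb R$, put $[f]=\max\{\sup\|\nabla f\|,\operatorname{Lip}(\nabla f)\}$.

**Theorem 5.6 (Domination by a gradient).** *Let $S\subseteq\mathbb D$, and let $\phi:S\to\mathbb D$ be 1-Lipschitz.*

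*(a) For each $\varepsilon\in(0,1]$, there is $\nu$ with $[\nu]\le C\log(e/\varepsilon)$ and $\|(\phi-\nabla\nu)_+\|\le\varepsilon$ on $S$.*

*(b) There is $\nu$ with $[\nu]\le C\Lambda$, $\nabla\nu\ge0$ on $\mathbb R^p$, and $\nabla\nu\ge\phi$ on $S$.*

The obvious choice $\nu(x)=\sum_jx_j$ costs $\sqrt p$. The field $\phi$ in (4.1) need not be a gradient, so it can describe biases that no single surface produces. Part (b) supplies one surface that produces them all after division by $C\Lambda$. This is the only step of Theorem 5.1(b) that depends on $p$. By Theorem 5.4, the logarithm in part (b) is therefore also sharp.

## 6 Discussion

For axis-aligned sets, a planner can decide before reading any outcome whether a tolerance is attainable, up to a logarithmic factor. Oblique sets behave differently because an analyst who learns the gradient can look for a study whose uncertainty is nearly orthogonal to it.

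The comparison is a worst-case one, and a sequential policy may gain more in a favorable world. The universal constants are not optimized. Set-up costs and limits on the number of bridges fall outside Assumption 3.3. Finally, we take the mechanism sets and $(L,H)$ as given and do not address their calibration.

## References

Anonymous. When can experiments be reused? Certified transport, refusal, and causal bridging. Manuscript under review, 2026.

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86, 2018.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018.

N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Computational Mathematics and Mathematical Physics*, 11, 1971.

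Y. Bekri, A. Juditsky, and A. Nemirovski. On robust recovery of signals from indirect observations. arXiv:2309.06563, 2023.

K. Bołbotowski and G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516, 2024.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

A. Epanomeritakis and D. Viviano. Learning what to learn: experimental design when combining experimental with observational evidence. arXiv:2510.23434, 2025.

M. Fankhauser and G. J. Peled. Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345, 2026.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

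S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

C. F. Manski and E. Tamer. Inference on regressions with interval data on a regressor or outcome. *Econometrica*, 70, 2002.

T. Maringgele and J. Etesami. Optimal experiments for partial causal effect identification. arXiv:2605.06993, 2026.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134, 2006.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

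L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

## A Proofs of the Main Results

We use three classical facts.

- **Minimax** (Sion, 1958). If a function on a product of two convex sets is affine and continuous in each argument, and one set is compact, then infimum and supremum may be exchanged.
- **Kirszbraun's theorem.** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.
- **Hilbert's inequality.** The matrix with entries $1/(k-l)$ and zero diagonal has operator norm at most $\pi$.

### A.1 Two auxiliary functions

Fix a smooth cutoff $\eta(x)=\eta_0(\|x\|^2)\in[0,1]$ that equals one on $\frac12\mathbb D$ and zero outside $\mathbb D$. Then $[\eta]\le C$ and $|\nabla\eta(x)|\le C|x|$. Let $r\in\{1,2\}$. If $|f|$, $\|\nabla f\|$, and $\operatorname{Lip}(\nabla f)$ are at most $K$ on $r\mathbb D$, the product rule gives $[\eta(\cdot/r)f]\le CK$.

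Let $\vartheta(t)=\int_0^t\min(s,1)\,ds$ and $\psi(x)=\vartheta(\|x_+\|)-\vartheta(\|x_-\|)$. Then $\nabla\psi(x)=\Pi(x)+\Pi(-x)$, where $\Pi(x)=x_+/\max(1,\|x_+\|)$ is the projection onto $\mathbb D\cap\mathbb R_+^p$. Hence
$$[\psi]\le2,\qquad \nabla\psi(x)\ge|x|/\max(1,\|x\|).\tag{A.1}$$

Define
$$\operatorname{rise}(\nu;x,u)=\min\{\nu(x+u)-\nu(x),\ \nu(x)-\nu(x-u)\},$$
which is superadditive in $\nu$. For real $a,b$ we have $\int_0^1|a+tb|\,dt\ge|b|/4$. Integrating (A.1) therefore gives, for $u\ge0$,
$$\operatorname{rise}(\psi;x,u)\ge\frac{\|u\|^2}{4\max(1,\|x\|+\|u\|)}.\tag{A.2}$$

### A.2 Monotone domination

The first lemma is the dual form of Theorem 5.6(a).

**Lemma A.1 (Drift inequality).** *Let $S$ and $\phi$ be as in Theorem 5.6, with $S$ finite. Let $(X,Z,Y)$ be bounded random vectors, where $X,Y\in S$ have the same law. Put*
$$v(x)=\mathbb E[Z\mid X=x]-\mathbb E[Z\mid Y=x],\quad \sigma=\mathbb E\|Z-X\|^2+\mathbb E\|Z-Y\|^2,\quad \gamma=\mathbb E\|v(X)_-\|.$$
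*Then, for every integer $k\ge1$,*
$$\mathbb E\langle\phi(X),v(X)\rangle\le(24k+1)(\sigma+\gamma)+3\cdot2^{-k}.$$

*Proof.* **Step 1: a stationary chain.** Let $X_0$ have the law of $X$. Given the past, draw $(Z_j,X_{j+1})$ from the law of $(Z,Y)$ given $X=X_j$. The resulting process is stationary. Put
$$a(x)=\mathbb E[Z-X\mid X=x],\qquad a'(x)=\mathbb E[Z-Y\mid Y=x],$$
so that $v=a-a'$. The vectors $\xi_j=Z_j-X_j-a(X_j)$ are martingale differences. By the Markov property, $\xi'_j=Z_j-X_{j+1}-a'(X_{j+1})$ has mean zero given $(X_{j+1},Z_{j+1},X_{j+2},\dots)$. Thus the $\xi'_j$ are martingale differences in reverse time.

Fix $n\ge1$ and write
$$D=X_n-X_0,\quad V_n=\sum_{j<n}v(X_j),\quad P=a'(X_0)+\sum_{j<n}\xi_j,\quad P'=a'(X_n)+\sum_{j<n}\xi_j'.$$
Summing $X_{j+1}-X_j=a(X_j)+\xi_j-a'(X_{j+1})-\xi'_j$ gives $D=V_n+P-P'$. Orthogonality gives $\mathbb E\|P\|^2\le n\sigma$ and $\mathbb E\|P'\|^2\le n\sigma$. Also $\mathbb E[P\mid X_0]=a'(X_0)$ and $\mathbb E[P'\mid X_n]=a'(X_n)$, so
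$$\mathbb E\langle|X_0|,P\rangle=\mathbb E\langle|X_n|,P'\rangle.\tag{A.3}$$

**Step 2: the chain moves diffusively.** Put $d^2=\mathbb E\|D\|^2$, $s^2=n\sigma$, and $G=\int_0^1|X_0+tD|\,dt$. The function $Q(x)=\frac12\sum_jx_j|x_j|$ has gradient $|x|$. Hence
$$\mathbb E\langle G,D\rangle=\mathbb E\{Q(X_n)-Q(X_0)\}=0.$$
The vector $G$ is within $\|D\|/2$ of both $|X_0|$ and $|X_n|$. With (A.3), this yields
$$\mathbb E\langle G,V_n\rangle=\mathbb E\langle G-|X_n|,P'\rangle-\mathbb E\langle G-|X_0|,P\rangle\le ds.$$
On the other hand, $G-D/4\ge0$ and $\|G-D/4\|\le3/2$. Therefore
$$\mathbb E\langle G,V_n\rangle\ge\tfrac14\mathbb E\langle D,V_n\rangle-\tfrac32n\gamma\ge\tfrac14(d^2-2ds)-\tfrac32n\gamma.$$
Together these give $d^2\le6ds+6n\gamma$, and so $d^2\le36s^2+12n\gamma$. We conclude that
$$d\le6\sqrt{n(\sigma+\gamma)},\qquad(\mathbb E\|V_n\|^2)^{1/2}\le d+2s\le8\sqrt{n(\sigma+\gamma)}.\tag{A.4}$$

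**Step 3: dyadic summation.** Let $T_n=n^{-1}\mathbb E\langle\phi(X_0),V_n\rangle$. Stationarity, the Lipschitz condition, and (A.4) give
$$2n(T_n-T_{2n})=\mathbb E\langle\phi(X_n)-\phi(X_0),V_{2n}-V_n\rangle\le48n(\sigma+\gamma).$$
Since $d\le2$, we also have $T_n\le(2+2\sqrt{n\sigma})/n\le3/n+\sigma$. Sum the bounds on $T_n-T_{2n}$ over $n=1,2,4,\dots,2^{k-1}$, and apply the last bound at $n=2^k$. This bounds $T_1$ as claimed. □

For numbers $t_x$, vectors $g_x$, and $\ell>0$, define
$$\Psi(x,z,y)=t_x+\langle g_x,z-x\rangle-t_y-\langle g_y,z-y\rangle-\ell\|z-x\|^2-\ell\|z-y\|^2.$$

**Lemma A.2 (Extension with slack).** *Let $S\subset\mathbb R^p$ be finite and nonempty, and suppose $\Psi\le\epsilon$ on $S\times\mathbb R^p\times S$. There is $f:\mathbb R^p\to\mathbb R$ with $2\ell$-Lipschitz gradient such that, for $x\in S$,*
$$t_x-\epsilon\le f(x)\le t_x,\qquad\|\nabla f(x)-g_x\|^2\le8\ell\epsilon.$$

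*Proof.* Put $\bar f(z)=\min_{y\in S}\{t_y+\langle g_y,z-y\rangle+\ell\|z-y\|^2\}$, and let $F$ be the biconjugate of $\bar f+\ell\|\cdot\|^2$. The conjugate is a maximum of quadratics with Hessian $\mathrm{Id}/(4\ell)$, so it is strongly convex. Hence $F$ is convex with $4\ell$-Lipschitz gradient, and $f=F-\ell\|\cdot\|^2$ has $2\ell$-Lipschitz gradient. Clearly $f\le\bar f$.

By hypothesis, the affine function
$$z\mapsto t_x-\epsilon+\langle g_x,z-x\rangle-\ell\|z-x\|^2+\ell\|z\|^2$$
lies below $\bar f+\ell\|\cdot\|^2$, and hence below $F$. Thus $f(x)\ge t_x-\epsilon$. For every $u$,
$$t_x-\epsilon+\langle\nabla f(x),u\rangle-\ell\|u\|^2\le f(x+u)\le t_x+\langle g_x,u\rangle+\ell\|u\|^2.$$
Take $u=(\nabla f(x)-g_x)/(4\ell)$. □

*Proof of Theorem 5.6.* (a) First let $S$ be finite and nonempty. Put $\ell=24k+1$ and $\epsilon=4\cdot2^{-k}$, with $k\le C\log(e/\varepsilon)$ chosen so that $8\ell\epsilon\le\varepsilon^2$. Let $t$ range over $\mathbb R^S$, and let $g_x=\phi(x)+u_x$ with $u_x\ge0$ and $\|u_x\|\le\ell$. The maximum of $\Psi$ over $z$ occurs at $(x+y)/2+(g_x-g_y)/(4\ell)$, which lies in $2\mathbb D$.

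Consider any law of $(X,Z,Y)$ on $S\times2\mathbb D\times S$. If $X$ and $Y$ have different laws, then $\inf_t\mathbb E\Psi=-\infty$. Otherwise $\mathbb E\Psi=\mathbb E\langle g_X,v(X)\rangle-\ell\sigma$. Choose $u_x=\ell\,v(x)_-/\|v(x)_-\|$, or zero where this is undefined. Lemma A.1 then gives $\mathbb E\Psi\le3\cdot2^{-k}$.

The set of laws is convex and weakly compact. By the minimax theorem, a single choice of $(t,g)$ has $\Psi\le\epsilon$ everywhere. Let $f$ be given by Lemma A.2. Since $g_x\ge\phi(x)$, we have $\|(\phi-\nabla f)_+\|\le\varepsilon$ on $S$. Also $\|\nabla f\|\le\ell+2$ on $S$, and hence $\|\nabla f\|\le C\ell$ on $2\mathbb D$. Take $\nu=\eta(\cdot/2)(f-f(0))$.

For infinite $S$, apply this to finite sets increasing to a dense subset, and pass to a limit by Arzelà–Ascoli.

(b) Extend $\phi$ to $\mathbb R^p$ by Kirszbraun's theorem and compose it with $\Pi$. This can only increase $\phi$ on $S$, so assume that $\phi$ maps $\mathbb R^p$ into $\mathbb D\cap\mathbb R^p_+$. Apply (a) to $x\mapsto\phi(2x)/2$ on $\mathbb D$ with $\varepsilon=p^{-1/2}$, obtaining $\nu_1$. The function
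$$f(x)=4\nu_1(x/2)+2p^{-1/2}\sum_jx_j$$
has $[f]\le C\Lambda$ and $\nabla f\ge\phi\ge0$ on $2\mathbb D$. Set $\nu=\eta(\cdot/2)(f-f(0))+C'\Lambda\psi$. The term arising from differentiating the cutoff is at least $-C\Lambda|x|$ and is supported in $2\mathbb D$. By (A.1), the last summand absorbs it for a large universal $C'$. □

### A.3 Realizing the convex relaxation

**Proposition A.3.** *Under Assumptions 3.1–3.2, there is a universal $C_1\ge30$ with the following property. Let $\lambda=1/(C_1\Lambda)$, and let $\tau\in\mathcal K$ have $\tau_\star\ge0$. There are two worlds with nondecreasing surfaces whose effects satisfy*
$$\tau^1_\star-\tau^0_\star=\lambda\tau_\star,\qquad|\tau_i^1-\tau_i^0|\le4\lambda|\tau_i|\quad(i\in I_\star).$$

*Proof.* Measure mechanisms in units of $L/H$ and effects in units of $L^2/H$, so that $L=H=1$. Translate so that $c_\star=0$. Let $(t,g,\phi)$ witness (4.1), and put $\omega=\tau_\star$ and $\bar\omega=\max(1,\omega)$. Note that $|\tau_i-t_i|\le2r_i$.

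Average a nonnegative maximizer of $\langle\phi_i,\cdot\rangle$ over $U_i-c_i$ with a nonnegative point of maximal norm. This gives $u_i\ge0$ with
$$c_i\pm u_i\in U_i,\qquad\langle\phi_i,u_i\rangle\ge h_i(\phi_i)/3,\qquad r_i/3\le\|u_i\|\le r_i.\tag{A.5}$$
We construct $f$ and $\nu$ with $[f]\le C$, $[\nu]\le C\Lambda$, and $\nabla\nu\ge|\nabla f|$, such that $\rho_i=\operatorname{rise}(\nu;c_i,u_i)_+$ satisfies
$$|f(0)-\omega|\le\rho_\star,\qquad|f(c_i)|\le4|\tau_i|+\rho_i\quad(i\ne\star).\tag{A.6}$$

This suffices. World 1 has surface $\lambda(\nu+f)$ and mechanisms $c_i$. World 0 has surface $\lambda\nu$ and mechanisms on the segments $[c_i-u_i,c_i+u_i]$. Both surfaces are nondecreasing, and they are admissible for large $C_1$. By continuity, the choice of the $i$th mechanism can make $(\tau^1_i-\tau_i^0)/\lambda$ any number within $\rho_i$ of $f(c_i)$. By (A.6), we can make it $\omega$ at the target and at most $4|\tau_i|$ in absolute value elsewhere.

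From (A.2) and (A.5),
$$\|c_i\|\le\bar\omega\ \text{ and }\ r_i\ge\bar\omega/8\quad\Longrightarrow\quad\operatorname{rise}(\psi;c_i,u_i)\ge\bar\omega/2400.\tag{A.7}$$

**Case 1: $r_\star\ge\bar\omega/8$.** Take $f=0$ and $\nu=2400\psi$.

**Case 2: $\omega\ge1$ and $r_\star<\omega/8$.** Take $f(x)=\omega\,\eta(4x/\omega)$ and $\nu=C\psi$. Then $[f]\le C$ and $f(0)=\omega$. On the support of $f$, we have $|\nabla f|\le C|x|/\omega$ and $\nabla\psi\ge|x|/\omega$. If $f(c_i)\ne0$, then $\|c_i\|\le\omega/4$, and (4.1) gives
$$\omega\le|\tau_i|+2r_i+\|c_i\|+2r_\star\le|\tau_i|+2r_i+\omega/2.$$
So either $4|\tau_i|\ge\omega$ or (A.7) applies. In both cases (A.6) holds.

**Case 3: $\omega<1$ and $r_\star<1/8$.** Here $|t_\star|\le2$. By (4.1), coincident centers carry equal data, and for every $z$,
$$
\begin{aligned}
t_i+\langle g_i,z-c_i\rangle-t_k-\langle g_k,z-c_k\rangle&\le\tfrac12d_{ik}^2+d_{ik}\|z-c_k\|\\
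&\le3\|z-c_i\|^2+3\|z-c_k\|^2.
\end{aligned}
$$
Lemma A.2 with $\ell=3$ and $\epsilon=0$ gives $f_0$ with values $t_i$ and gradients $g_i$ at the centers. Put $f=\eta f_0$. Then $[f]\le C$, $f(0)=t_\star$, $|f(c_i)|\le|t_i|$, and $f$ vanishes outside $\mathbb D$.

Apply Theorem 5.6(b) to $c_i\mapsto\phi_i$ on the centers in $\mathbb D$, and also to $|\nabla f|/C$ on $\mathbb D$. A positive combination of the two results is a function $\nu_0$ with $[\nu_0]\le C\Lambda$, $\nabla\nu_0\ge|\nabla f|$, and
$$\langle\nabla\nu_0(c_i),u_i\rangle\ge h_i(\phi_i)/3\qquad(c_i\in\mathbb D).\tag{A.8}$$
For these centers, Taylor's theorem and (A.2) give
$$\operatorname{rise}(\nu_0;c_i,u_i)\ge\frac{h_i(\phi_i)}3-2[\nu_0]e_i,\qquad\operatorname{rise}(\psi;c_i,u_i)\ge\frac{r_i^2}{36(1+r_i)}\ge\frac{e_i}{72}.$$
Take $\nu=3\nu_0+72(1+6[\nu_0])\psi$. Then $\rho_i\ge h_i(\phi_i)+e_i\ge|\tau_i-t_i|$ whenever $c_i\in\mathbb D$. This proves (A.6). □

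### A.4 The certificate and its optimality

**Lemma A.4 (Two worlds).** *Suppose a policy is $\delta$-valid in two worlds whose target effects differ by more than $2\delta$. Let $D_i$ be the difference between their means for study $i$, and let $\bar n_i$ be the expected spending on candidate $i$ in world 0. Suppose that $D_i=0$ whenever $s_i=0$, and that, omitting those terms,*
$$\sum_{i\in\mathcal A}\frac{D_i^2}{2s_i^2}+\sum_{i\in\mathcal B}\frac{\bar n_iD_i^2}{2s_i^2}\le\frac{z_\zeta^2}{100}.$$
*Then the policy refuses with probability at least $2/3$ in world 0.*

*Proof.* The policy's own choices cancel from the likelihood ratio. By the chain rule, the left side is therefore the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ between the stopped transcripts (cf. Kaufmann et al., 2016, Lemma 1).

Let $E$ be the event of a release within $\delta$ of $\tau_\star^0$. Then $\mathbb P_1(E)\le\zeta$, and data processing gives $\mathbb P_0(E)\log(1/\zeta)\le\mathrm{KL}+\log2$. Since $\zeta\le0.05$,
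$$\mathbb P_0(\text{release})\le\zeta+\frac{\log2+\frac1{50}\log(2/\zeta)}{\log(1/\zeta)}<\frac13.\qquad\square$$

*Proof of Theorem 5.1.* (a) The effects of any world belong to $\mathcal K$: take $t_i=\mu(c_i)$, $g_i=\nabla\mu(c_i)$, and $\phi_i=|g_i|$. The set $\mathcal K$ is symmetric and invariant under adding constants. Hence the first two terms of (4.2) bound the absolute bias. Under the allocation in Step 3, the variance is the expression in braces. The Gaussian tail bound proves validity.

Write $v_i=\phi_i^2$. Then
$$\|\phi_i\|^2=\sum_jv_{ij},\qquad\|\phi_i-\phi_k\|^2=\sum_j\big(v_{ij}+v_{kj}-2\sqrt{v_{ij}v_{kj}}\big).$$
Moreover, $h_i(\phi_i)$ equals $\sum_ja_{ij}\sqrt{v_{ij}}$ for a box and $(\sum_ja_{ij}^2v_{ij})^{1/2}$ for an ellipsoid. The hypographs of square roots and geometric means are second-order cone representable. Thus $\mathcal K$ is convex and has a cone representation of size $O(p|I_\star|^2)$.

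Let $\mathcal E$ consist of the $y\in\mathbb R^I$ such that, for some $q\ge0$,
$$|y_i|\le\beta_i+z_\zeta s_iq_i,\qquad\sum_{i\in\mathcal A}q_i^2+B\max_{i\in\mathcal B}q_i^2\le1,$$
where an empty maximum is zero. The support function of $\mathcal E$ is the sum of the last two terms of (4.2). We claim that
$$R_B=\max\{\tau_\star:\ \tau\in\mathcal K,\ (\tau_i)_{i\in I}\in\mathcal E\}.\tag{A.9}$$
Every feasible $\tau$ has $\tau_\star\le R(w)$ for every $w$. Conversely, $\mathcal K_0=\{\tau\in\mathcal K:\tau_\star=0\}$ and $\mathcal E$ are compact and convex, and
$$R(w)=\max_{(\tau,y)\in\mathcal K_0\times\mathcal E}\sum_iw_i(y_i-\tau_i).$$
By the minimax theorem, some pair $(\tau,y)$ has $\inf_w\sum_iw_i(y_i-\tau_i)=R_B$. The weights range over a hyperplane, so this forces $y_i-\tau_i=R_B$ for all $i\in I$. Then $\tau+R_B\mathbf1$ attains (A.9), which is the required cone program.

(b) Apply Proposition A.3 to a maximizer of (A.9), with associated $q$. The target effects differ by $\lambda R_B$, which exceeds $2\delta$ when $C=2C_1$. Set the nuisance biases to zero in world 0. Since $4\lambda\le1$, those in world 1 can be chosen so that $|D_i|\le4\lambda z_\zeta s_iq_i$. The sum in Lemma A.4 is then at most
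$$8\lambda^2z_\zeta^2\Big(\sum_{\mathcal A}q_i^2+\Lambda^2B\max_{\mathcal B}q_i^2\Big)\le\frac{8z_\zeta^2}{C_1^2}\le\frac{z_\zeta^2}{100}.$$
Neither world depends on the policy, and both surfaces are nondecreasing. □

*Proof of Corollary 5.2.* Assume $g_0\ge0$, replacing it by $|g_0|$ if necessary. In Proposition A.3, include a nonnegative maximizer of $\langle g_0,\cdot\rangle$ as a third point in the average defining $u_i$. Then (A.5) still holds, and $\langle g_0,u_i\rangle\ge r_i/(3\chi)$.

In Case 3, obtain $\nu_1$ from Theorem 5.6(a), applied to $c_i\mapsto\phi_i$ with $\varepsilon=1/\chi$. Then $\nu_0=\nu_1+3\langle g_0,\cdot\rangle$ satisfies (A.8), and $[\nu_0]\le C\log(e\chi)$. The rest is unchanged, since $\nabla\nu\ge|\nabla f|$ was used only for monotonicity.

For $J$ shapes, choose for each shape $l$ a unit vector $g^{(l)}$ at which its support function equals its radius. The vector $g_0=\{J^{-1}\sum_l(g^{(l)})^2\}^{1/2}$ has norm one and dominates every $|g^{(l)}|/\sqrt J$. □

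*Proof of Corollary 5.3.* Containment and the cone representation were shown above. Suppose $\tau,\tau'\in\mathcal K$ fit the same intervals and $\tau_\star\ge\tau'_\star$. Apply Proposition A.3 to $(\tau-\tau')/2\in\mathcal K$. The archive effects of the two resulting worlds differ by at most the interval lengths, so they fit one common family of translated intervals. Their target effects differ by $\lambda(\tau_\star-\tau'_\star)/2$. □

### A.5 Separations

Both constructions use the following reduction. Let $H=1$ and $\mathcal M=[-1,1]\times\mathcal M'$, where $\mathcal M'$ is convex and contains $0$ in its interior. Write points as $(x_0,x)$. A *probe* is a pair $(x_i,u_i)$ consisting of an interior point of $\mathcal M'$ and a vector. Suppose finitely many probes and numbers $\rho,\Delta>0$ and $\alpha\in(0,1/2]$ satisfy two conditions.

**(P1)** All $\|x_i\|\le\rho$, and every admissible $\nu$ on $\mathcal M'$ has $\min_i|\langle\nabla\nu(x_i),u_i\rangle|\le\rho$.

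**(P2)** There is a random function $\nu$, affine along each line $x_i+\mathbb Ru_i$, such that $\nu(x)+tx_0$ is admissible for $|t|\le\Delta$, and $\mathbb P\{|\langle\nabla\nu(x_i),u_i\rangle|<\Delta\}\le\alpha$ for every $i$.

For small $\epsilon>0$, place noiseless archive studies at the known points $(0,0)$, $(0,x_i)$, and $(0,x_i+\epsilon u_i)$. Place the target at the known point $(\epsilon,0)$. Candidate $i$ has $s_i=1$ and
$$U_i=\{\epsilon\}\times[x_i-\epsilon u_i,\ x_i+\epsilon u_i].$$
All nuisance bounds are zero. Put $\delta=4\epsilon\rho$ and $B=z_\zeta^2/(\epsilon\rho)^2$.

**Lemma A.5.** *For sufficiently small $\epsilon$:*

*(a) A $\delta$-valid policy runs one trial of cost $B$ and always releases.*

*(b) If $\delta'<\delta\Delta/(8\rho)$, every blind $\delta'$-valid policy with expected spending at most $B\rho^2/(50\alpha\Delta^2)$ fails.*

*(c) If the candidates are instead noiseless archive studies, some estimator always has error at most $\delta$. Every affine estimator has worst-case error at least $\delta\Delta/(12\rho)$.*

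*Proof.* (a) Choose $i$ to minimize the observed quantity $|\mu(0,x_i+\epsilon u_i)-\mu(0,x_i)|$. By (P1), the derivative of $\mu$ at $(0,x_i)$ along $u_i$ is at most $\rho+O(\epsilon)$ in absolute value. Spend $B$ on this candidate and release $\widehat\tau_i-\mu(0,x_i)+\mu(0,0)$. Taylor's theorem bounds the absolute bias, uniformly over worlds, by
$$\epsilon\rho+\epsilon|\partial_0\mu(0,x_i)-\partial_0\mu(0,0)|+O(\epsilon^2)\le2\epsilon\rho+O(\epsilon^2)\le3\epsilon\rho.$$
The noise exceeds $\epsilon\rho$ in absolute value with probability at most $\zeta$.

(b) Call probe $i$ *weak* if $|\langle\nabla\nu(x_i),u_i\rangle|<\Delta$. The expected allocation does not depend on the world. By (P2), some realization of $\nu$ puts at most a fraction $\alpha$ of it on weak probes.

Let world 1 have surface $\nu(x)+\Delta x_0$ and central mechanisms. Let world 0 have surface $\nu(x)$. In world 0, keep the weak probes central, and move each other mechanism along its segment until its effect is $\nu(x_i)+\epsilon\Delta$. Only the weak probes and the target now differ between the worlds, each by $\epsilon\Delta>2\delta'$. The sum in Lemma A.4 is at most $B\rho^2\epsilon^2/100=z_\zeta^2/100$.

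(c) The estimator in (a) gives the upper bound. Let an affine estimator put weights $w_i$ on the probe studies, with total $W$. The two surfaces $\pm\Delta x_0$ force worst-case error at least $\epsilon\Delta|1-W|$. Under the surface $\nu$, moving mechanisms between the ends of their segments forces worst-case error at least $\epsilon\sum_i|w_i|\,|\langle\nabla\nu(x_i),u_i\rangle|$. By (P2), this has expectation at least $\epsilon\Delta|W|/2$. Finally, $\max\{|1-W|,|W|/2\}\ge1/3$. □

*Proof of Theorem 5.4.* Let $n=\lfloor\sqrt{(p-1)/3}\rfloor$, $\mathcal M'=[-2,2]^{p-1}$, $L=6n$, and $\Delta=\sqrt n\log n$. We use $3n^2$ coordinates and ignore the rest. Divide them into $n$ blocks, each indexed by $(k,a)\in\{1,\dots,n\}\times\mathbb Z_3$.

Let $T$ be the $n\times n$ matrix in Hilbert's inequality. Let $E$ be the $3\times3$ matrix with $E_{a,a\pm1}=\pm1$ and zero diagonal. Let $A$ be block diagonal with blocks $\frac16T\otimes E$. Both factors are antisymmetric, so $A$ is symmetric. It has zero diagonal and $\|A\|\le\pi\sqrt3/6<1$. Put $\kappa=1/(4n)$ and
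$$\varphi_j(x)=\begin{cases}|(Ax)_j|/2,&|(Ax)_j|\ge1,\\ \kappa,&\text{otherwise.}\end{cases}$$
For each block $W$, let $Q_W$ be the cube with coordinates in $[0,1]$ on $W$ and zero elsewhere. Choose a finite $(\kappa/\log n)$-net of $Q_W$ that contains its vertices. For every net point $x$ and every $j\in W$, include the probe $(x,\Delta\mathbf e_j/\varphi_j(x))$, where $\mathbf e_j$ is the coordinate vector.

**Verification of (P2).** Draw $t$ uniformly from $\{1,\dots,n\}$ and put
$$\nu_t(x)=\tfrac12x^\top Ax+2t\kappa\sum_jx_j.$$
This function is affine in each coordinate. Its gradient is 1-Lipschitz and has norm at most $5n$, while $\Delta\le n$. We have $\partial_j\nu_t(x)=(Ax)_j+2t\kappa$ with $2t\kappa\le1/2$. If $|(Ax)_j|\ge1$, then $|\partial_j\nu_t(x)|\ge\varphi_j(x)$ for every $t$. Otherwise the values are spaced $2\kappa$ apart, so the inequality fails for at most one $t$. Thus (P2) holds with $\alpha=1/n$.

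**Verification of (P1).** We show that every admissible $\nu$ has a probe with
$$|\partial_j\nu(x)|\le C\varphi_j(x)/\log n.\tag{A.10}$$
Since the probe points have norm at most $\sqrt{3n}$, this gives (P1) with $\rho=C\sqrt n$.

Some block $W$ has $\|\nabla_W\nu(0)\|\le6\sqrt n$. On $Q_W$ we then have $\|\nabla_W\nu\|\le8\sqrt n$, so $\nu$ oscillates by at most $14n$ there. If $\partial_j\nu$ vanishes somewhere on $Q_W$ for some $j\in W$, the nearest net point satisfies (A.10), because $\varphi_j\ge\kappa$.

Otherwise each such derivative has constant sign on $Q_W$. For each $k$, two of the three coordinates $(k,\cdot)$ share a sign. After possibly replacing $\nu$ by $-\nu$, there are therefore $a\in\mathbb Z_3$ and a set $\mathcal J$ of $m\ge n/6$ indices such that $\nu$ increases in coordinates $(k,a)$ and $(k,a+1)$ for all $k\in\mathcal J$.

Start at the origin. For $k\in\mathcal J$ in increasing order, raise coordinate $(k,a)$ and then coordinate $(k,a+1)$ from 0 to 1. Let $x^k$ be the vertex reached just before $(k,a)$ is raised. The function $\nu$ increases along the whole path, and the derivative at the start of a step exceeds that step's increment by at most $1/2$. Hence
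$$\sum_{k\in\mathcal J}\{1+\partial_{(k,a)}\nu(x^k)\}\le16n.\tag{A.11}$$

Write $\mathcal J=\{k_1<\dots<k_m\}$. For each $r\le m/2$, we have $\sum_{i\le m-r}(k_{i+r}-k_i)\le rn$. Cauchy–Schwarz gives, for large $n$,
$$\sum_{k\in\mathcal J}(Ax^k)_{(k,a)}=\frac16\sum_{\substack{l,k\in\mathcal J\\ l<k}}\frac1{k-l}\ge\frac16\sum_{r\le m/2}\frac{(m-r)^2}{rn}\ge cn\log n.$$
Comparing with (A.11), some $k\in\mathcal J$ satisfies
$$(Ax^k)_{(k,a)}\ge c\log n\,\{1+\partial_{(k,a)}\nu(x^k)\}.$$
For large $n$ the left side is at least one, so it equals $2\varphi_{(k,a)}(x^k)$. This proves (A.10).

We now have $\Delta/\rho\asymp\log p$ and $\rho^2/(50\alpha\Delta^2)\ge cn/\log^2n\ge p^{1/3}$ for large $p$. Lemma A.5 gives both parts of the theorem. □

*Proof of Theorem 5.5.* Take $\mathcal M'=[-1,1]^2$, $L=1$, $x_i=0$, and $u_i=(\cos(\pi i/M),\sin(\pi i/M))$ for $i=1,\dots,M$. Every nonzero gradient is within angle $\pi/(2M)$ of being orthogonal to some $u_i$. So (P1) holds with $\rho=2/M$.

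Let $\nu(x)=\frac12\langle\theta,x\rangle$, with $\theta$ uniform on the unit circle. For $\Delta\le1/4$, the probability in (P2) is $\frac2\pi\arcsin(2\Delta)\le2\Delta$. Hence (P2) holds with $\alpha=2\Delta$.

The problem itself does not depend on $\Delta$. Lemma A.5(a) gives the first claim. Lemma A.5(b) with $\Delta=9\rho$ gives the budget factor $cM$, and with $\Delta=(\rho^2/100)^{1/3}$ it gives the tolerance factor $cM^{1/3}$. Lemma A.5(c) with $\Delta=1/4$ gives the last claim. □
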